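# AN ENTROPY LAW FOR DENOISING BINARY IMAGES BY CASCADES OF FIXED-WINDOW FILTERS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The discrete universal denoiser (DUDE) of [2], extended to images in [1], attains the optimal loss on every stationary ergodic source. To do so its context must grow without bound, and [1] closes by singling out the context model as a main practical difficulty. Image processing has a familiar alternative: keep the window fixed and filter repeatedly, each pass overwriting the image. The open–close filters used for comparison in [1] are of this kind, as are the statistically designed cascades of [3]. (The iterated DUDE of [4] also keeps the noisy image available.) We ask how well such a cascade can denoise when all its stages are chosen optimally.

We answer this for binary images and every window radius above an absolute constant, and for images with b ≥ 5 bits per pixel and every square window from 3×3 up. The source is stationary and ergodic. The channel is known, memoryless and invertible, with positive transition probabilities.

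*Compressibility is the only obstruction.* If the noisy image has less than full entropy, a denoiser can be approximated by cascades exactly when it preserves entropy or its output entropy is at most a threshold, which depends on the source only through the entropy of the noisy image. This gives a formula for the best loss of a cascade, and a universal scheme attains that loss. There are three consequences.

- A fixed window suffices for asymptotically optimal denoising whenever the noisy image is compressible by a small margin that depends only on the window and the alphabet.
- No fixed window suffices for all sources, even on a binary symmetric channel (BSC).
- The worst-case excess loss decreases with the radius faster than every computable positive function. For 8-bit pixels and 3×3 windows it is already below 10⁻²⁰ times the maximal loss.

These results concern what is attainable. We give no useful bound on the number of passes, and the constant in the binary case is very large.

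The closest earlier work is on cellular automata. The group of reversible one-dimensional automata is not finitely generated [5]. Salo [6] showed that a finitely generated subgroup nevertheless contains a copy of every other one, acting on suitably encoded configurations. Our input is not encoded, every pattern occurs in it, and the map to be realized is usually irreversible. We use the marker method of [5], the commutator technique of [6, 7], block recoding in the manner of Krieger [8], and the loop construction of Kari and Durand [9, 10].

Section 2 fixes notation, Section 3 defines the universal scheme, and Section 4 states the results. Section 5 proves that the entropy condition is necessary, and Sections 6 and 7 that it is sufficient. Section 8 estimates the threshold.

## 2. PROBLEM SETTING AND NOTATION

Images are elements of $\mathcal A^{\mathbb Z^2}$, where $\mathcal A=\{0,1\}^b$. We write $\|\cdot\|$ for the maximum norm, which is used for distances unless stated otherwise, and $|\cdot|$ for the Euclidean norm. The clean image $X$ is stationary and ergodic. The noisy image $Z$ is its output through a memoryless channel whose matrix $\Pi$ is invertible and has positive entries. The loss is $\Lambda:\mathcal A^2\to[0,\Lambda_{\max}]$.

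A *filter of radius* $r$ computes each output pixel, in $\mathcal A$, by one fixed rule from the input pixels within distance $r$. An *$r$-cascade* is a finite composition of such filters. A *factor* of $Z$ is an $\mathcal A$-valued image obtained from $Z$ by a measurable map commuting with translations.

Put $d(Y,Y')=P(Y_0\ne Y'_0)$. Every factor is a $d$-limit of outputs of filters of growing radius. We call $Y$ *$r$-reachable* if it is a $d$-limit of outputs $GZ$ of $r$-cascades $G$. Define

$$\mathbb D=\inf_{Y\text{ a factor of }Z}E\Lambda(X_0,Y_0),\qquad \mathbb D_r=\inf_{G\text{ an }r\text{-cascade}}E\Lambda(X_0,(GZ)_0).$$

By martingale convergence, $\mathbb D$ is the optimal loss $\mathbb D(\mathbf P_{\mathbf X},\mathbf\Pi)$ of [1].

Let $H$ denote entropy rate in bits per pixel, and $h_2$ the binary entropy function. The threshold is

$$\psi_r(u)=\sup\{H(FW):\ F\text{ a non-surjective filter of radius }r,\ W\text{ stationary ergodic},\ H(W)\ge u\},$$

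a nonincreasing function of $u\in[0,b]$.

Fano's inequality gives, for jointly stationary images,

$$|H(Y)-H(Y')|\le h_2(d(Y,Y'))+b\,d(Y,Y').\tag{1}$$

We also use three classical theorems.

- *Garden of Eden theorem* (Moore and Myhill; see [11]). A filter is non-surjective if and only if it gives the same output on two images that differ on a finite nonempty set.
- *Shannon–McMillan theorem* [12]. For an ergodic $W$ and $\eta>0$, the pattern seen on a rectangle of $N$ pixels has probability between $2^{-N(H(W)+\eta)}$ and $2^{-N(H(W)-\eta)}$, with probability tending to one as both sides grow. Such patterns are called *typical*.
- *Rokhlin's lemma* [12]. From an ergodic field that almost surely has no nonzero period, one can select, measurably and in a translation-invariant way, disjoint squares of any given size that cover the origin with probability arbitrarily close to one.

## 3. DESCRIPTION OF THE CASCADE DENOISER

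Given an $m\times n$ noisy image $z$, extend it by zeros. For a cascade $G$ and a location $i$, set

$$\tilde\Lambda_i(G,z)=\sum_{a,c\in\mathcal A}\Pi^{-1}(z_i,a)\,\Pi(a,c)\,\Lambda\big(a,G(z^{i\leftarrow c})_i\big),$$

where $z^{i\leftarrow c}$ is $z$ with $z_i$ replaced by $c$. This is the usual unbiased loss estimate; see [13]. Averaging over $Z_i$ shows that, given the clean image $x$, it has the same expectation as $\Lambda(x_i,(GZ)_i)$.

The denoiser $\hat X_r^{m\times n}$ applies an $r$-cascade that minimizes $\sum_i\tilde\Lambda_i(G,z)$ among those with at most $\lceil\log(1+\min\{m,n\})\rceil$ stages. We write $L_r^{m\times n}$ for its loss per pixel.

## 4. ASYMPTOTIC PERFORMANCE

Call $(b,r)$ *admissible* if $b=1$ and $r\ge r_0$, or if $b\ge5$ and $r\ge1$. The absolute constant $r_0$ is determined in Sections 6 and 7.

**Theorem 1** *Let $(b,r)$ be admissible and $H(Z)<b$. A factor $Y$ of $Z$ is $r$-reachable if and only if*

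$$H(Y)=H(Z)\qquad\text{or}\qquad H(Y)\le\psi_r(H(Z)).\tag{2}$$

*Condition (2) is necessary without any restriction on $b$, $r$ or $H(Z)$.*

**Theorem 2** *Let $(b,r)$ be admissible. For every stationary ergodic $X$:*

(a) $\mathbb D_r=\inf\{E\Lambda(X_0,Y_0): Y\text{ a factor of }Z\text{ satisfying (2)}\}$.

(b) $0\le\mathbb D_r-\mathbb D\le\Lambda_{\max}(1-\psi_r(b)/b)$, *and* $\mathbb D_r=\mathbb D$ *if* $H(Z)<\psi_r(0)$.

(c) $\limsup_{m,n\to\infty}L_r^{m\times n}\le\mathbb D_r$ *with probability one.*

**Theorem 3** *Let $b\ge1$.*

(a) *Suppose that each bit passes independently through a BSC with parameter $0<\delta<1/2$, and that $\Lambda$ counts wrong bits. For every $r$ there is a stationary ergodic $X$ with $\mathbb D_r>\mathbb D$.*

(b) *For every $r\ge1$,*
$$b-h_2\big(2^{-b(2r+1)^2}\big)\le\psi_r(b)\le\psi_r(0)<b.$$

(c) *For every computable sequence of positive rationals $\varepsilon(r)$, we have $b-\psi_r(b)\le\varepsilon(r)$ for all large $r$.*

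**Remark:** A single filter of radius $r$ has no guarantee like Theorem 2(b). In the setting of Theorem 3(a), a randomly shifted periodic image has $\mathbb D=0$. If its windows of radius $r$ are nearly equidistributed, no filter of radius $r$ has loss much below $b\delta$.

*Proof of Theorem 2(c).* Let $k$ be the allowed number of stages, so that there are $e^{O(k)}$ candidates. For each of them, a noisy pixel affects at most $(2kr+1)^2$ terms of the true and estimated losses. Condition on $X$. By McDiarmid's inequality, the two normalized losses differ by more than $\epsilon$ for some candidate with probability at most $\exp(O(k)-c\epsilon^2mn/k^4)$, where $c>0$ does not depend on $m,n$.

This bound is summable over $(m,n)$. Hence, almost surely, the chosen cascade is asymptotically no worse than any fixed cascade $G$. The loss of $G$ tends to $E\Lambda(X_0,(GZ)_0)$, by the ergodic theorem for bounded functions over rectangles [14]. There are only countably many $G$. ∎

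## 5. THE ENTROPY OBSTRUCTION AND THE BSC

*Necessity of (2).* Let $F$ be a surjective filter of radius $r$. By the Garden of Eden theorem, the input on a square is determined by the input on a surrounding layer of width $2r$ and the output on the square enlarged by $r$. So $F$ preserves entropy rates.

If all stages of $G$ are surjective, then $H(GZ)=H(Z)$. Otherwise the first non-surjective stage receives an ergodic input of entropy $H(Z)$. Later stages cannot increase entropy, so $H(GZ)\le\psi_r(H(Z))$. By (1), condition (2) passes to limits. ∎

*Proof of Theorem 3(b).* There are finitely many filters of radius $r$. By compactness, the outputs of each non-surjective one omit a finite pattern. Thus $\psi_r(0)<b$.

Now let $F$ change the center of every all-zero window to a nonzero symbol, and do nothing else. Its output contains no all-zero window. Its input is determined by its output and the set of changed pixels. For an i.i.d. uniform input, this set has density $2^{-b(2r+1)^2}$, which gives the lower bound. ∎

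*Proof of Theorem 3(a).* Take a grid of $\ell\times\ell$ cells, $\ell\ge4$, with a uniformly random offset. In each cell, let the first bits of three fixed, horizontally consecutive pixels equal one common fair bit. All these common bits and all remaining bits are independent and fair. This $X$ is stationary and ergodic.

The offset is a function of $Z$, since it can be read from the frequencies of agreement between neighbors in each residue class. The optimal denoiser $Y^*$ therefore takes a majority vote in each triple and leaves all other bits unchanged. Each of its decisions is correct with posterior probability at least $1-\delta$. Hence every factor $Y$ satisfies

$$E\Lambda(X_0,Y_0)\ge\mathbb D+(1-2\delta)\,d(Y,Y^*).$$

We have $H(Y^*)=b-2/\ell^2<H(Z)$. For large $\ell$ we also have $H(Y^*)>\psi_r(0)$. Then $Y^*$ is not $r$-reachable, and $\mathbb D_r>\mathbb D$. ∎

## 6. IMPLEMENTATION OF BLOCK PERMUTATIONS

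Let $(b,r)$ be admissible. Let $\Gamma$ be the group of bijective $r$-cascades whose inverses are also $r$-cascades. We show that $\Gamma$ can permute the contents of arbitrarily large blocks without any spare memory.

A *local condition* is a $\{0,1\}$-valued function of finitely many pixels. It *holds at* $p$ if it equals 1 when $p$ is taken as the origin. We shall define two local conditions, "there is a *$\tau$-station* here", for $\tau=1,2$. They have a fixed radius $\nu_0$ and fail on constant images.

For a square $B$, let $B^+$ be the set of pixels within distance 50 of $B$. A position is *near* $B^+$ if it is within distance $\nu_0$ of $B^+$.

**Lemma 1** *Let $\rho\ge\nu_0$ and $B^+\subset[-\rho,\rho]^2$. Let $U_1,U_2,C$ be local conditions with the following properties.*

1. *$U_\tau$ is determined by the set of $\tau$-stations and never holds at two positions within distance $10\rho$. It implies a $\tau$-station at a fixed $s_\tau\in[-\rho,\rho]^2$ that is not near $B^+$.*
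2. *$C$ is determined by the stations at those positions of $[-\rho,\rho]^2$ that are not near $B^+$.*
3. *Take any set of positions $p$, more than $10\rho$ apart, at which $C$ holds. Rewriting the squares $p+B^+$ arbitrarily does not change where $U_1$ and $U_2$ hold.*

*Then, for every permutation $\pi$ of $\mathcal A^B$, the group $\Gamma$ contains the map that applies $\pi$ to $p+B$ at every $p$ where $U=U_1U_2C$ holds.*

We use the following principle from [6, 7]. Suppose that $[f;\pi]$ applies an even permutation $\pi$ to a group of at least three bits wherever $f$ holds. Suppose also that the groups are disjoint and that the conditions do not depend on these bits. The commutator of $[f;\pi]$ and $[g;\pi']$ then applies the commutator of $\pi$ and $\pi'$ wherever $fg$ holds. The alternating group is perfect. So *the conditions $f$ for which all $[f;\pi]$ lie in $\Gamma$ form a Boolean algebra*, provided that the constant 1 is among them.

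### 6.1. Several bit planes

Let $b\ge5$. A $\tau$-station is an occurrence of the horizontal word 01 in bit plane $\tau$. As in [6], we use symbol permutations and shifts of a single plane, all of which lie in $\Gamma$.

Divide the planes into control planes and at least three target planes. A symbol permutation, conjugated by shifts, permutes the target bits of a pixel conditionally on any one control bit. By the principle above, even permutations can be conditioned on any local function of the control planes. Shifting the target planes then puts the target bits at arbitrary offsets.

Take plane 1 as the only control plane, so that there are at least four targets. As the condition, take $U_1$ together with a pattern of plane 1 on $[-2\rho,2\rho]^2$. We obtain NOT, swap and Toffoli gates on bits of this square lying in distinct target planes. Using swaps, we obtain them on any of its target bits. These gates generate every multiply controlled flip that leaves one bit unused [15].

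Let $v$ be a bit of $B$ outside plane 1, let $u\in\mathcal A^B$, and let $t$ be a bit of plane 3 in $B^+\setminus B$. Composing over the patterns of plane 1, we find that $\Gamma$ contains

$$g_1:\ \text{flip }v\text{ if }t=1,\ U_1C\text{ holds, and the other bits of }B\text{ agree with }u.$$

With planes 1 and 2 as controls, it also contains the map $g_2$ that flips $t$ if $U_1U_2$ holds. By the hypotheses, $(g_1g_2)^2$ exchanges $u$ with the pattern obtained by flipping $v$, exactly where $U$ holds. For $v$ in plane 1, interchange the roles of planes 1 and 2. These transpositions generate all permutations of $\mathcal A^B$. This proves Lemma 1 for $b\ge5$.

### 6.2. Markers in a binary image

Let $b=1$. Control and target bits must now be found within the same plane. Write $x^v$ for $x$ with pixel $v$ flipped.

The *1-marker* centered at $p$ prescribes the value 0 at $p+i$ for $2\le\|i\|\le4$, and the value 1 for $5\le\|i\|\le15$. The *2-marker* prescribes the opposite values. The three pixels $p+(-1,1)$, $p+(0,1)$, $p+(1,1)$ of a marker that is present are its *registers*.

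Two distinct markers whose centers differ by $y$, with $\|y\|\le17$, disagree in at least four pixels. To see this, assume by symmetry that the first is centered at the origin and that $y_1\ge y_2\ge0$.

- For equal types and $1\le y_1\le11$, use the pixels $(-4,i_2)$ with $|i_2|\le4$.
- For equal types and $y_1\ge12$, use $\{3,4\}^2$.
- For opposite types, use $\{14,15\}\times\{y_2-15,y_2-14\}$.

This has the following consequence.

> $(*)$ If a marker centered at $p$ has at most two mismatches with $x$, and $\|c-p\|\le2$, then no other marker whose square contains $c$ is present in $x$ or in $x^c$.

A pixel is *$\tau$-free* if it is not a register of a $\tau$-marker and flipping it does not change the set of $\tau$-markers. Until Section 6.4 we take $\tau=1$ and omit it. The case $\tau=2$ is symmetric.

Let $\bar x$ be $x$ with all registers replaced by a blank symbol. By $(*)$, flipping a register changes no marker of either type. Again by $(*)$, the indicator $\varphi_v$ that $v$ is free is a function of $\bar x$ at distances 1 to 30 from $v$. Flipping free pixels that are more than 30 apart changes $\bar x$ only at those pixels.

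*Every pixel $v$ is within distance 15 of a free pixel.* Indeed, if $v$ is not free, it lies in the square of a marker with at most one mismatch. The center of that marker is free by $(*)$.

The next lemma says that a few harmless flips make any neighborhood unable to overlap its own translates.

**Lemma 2** *For a sufficiently large absolute constant $s$, and $\nu=s^2$, the following holds. Let $D$ be the Euclidean disk of radius $\nu$ about $v$. Let $S$ be an $s\times s$ square at distance 1 from $v$, and let $w=\bar x|_D$ for some $x$. Then there are a free pixel $a\in S$ with $|a-v|\le100$ and a set $J\subset S$ of free pixels such that:*

- *the pixels $v$, $a$ and those of $J$ are pairwise more than 30 apart;*
- *if $w'$ is $w$ with $J$ flipped, and $P$ is $w'$ with $v$ and $a$ left unspecified, then $P$ disagrees with its translate by $y$ whenever $0<|y|\le\nu+100$.*

*Proof.* Put $v=0$. Choose a pixel of $S$ at distance 46 from $v$ and at least 16 from the complement of $S$. Let $a$ be a free pixel within distance 15 of it. Choose a set $J_0$ of $\Omega(s^2)$ free pixels in $S$, more than 30 from one another and from $v$ and $a$. Let $J$ be a uniformly random subset of $J_0$.

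Fix $y$. All but $O(s)$ points $c\in J_0$ satisfy $|\langle c,y\rangle|\ge101|y|$. For such $c$, one of the points $c'=c\pm y$ satisfies

$$|c'|^2\le|y|^2-202|y|+2\nu\le\nu^2.$$

The last inequality holds at $|y|=0$ and at $|y|=\nu+100$, and hence in between by convexity. Discard the at most four $c$ with $c'\in\{v,a\}$.

Each pixel lies in at most two of the pairs $\{c,c'\}$, so there are $\Omega(s^2)$ disjoint pairs. Independently, each yields a disagreement with probability at least $1/2$. A union bound over the $O(s^4)$ values of $y$ completes the proof. ∎

A *station* is a marker with no other marker of its type within distance $10\nu$. We take $\nu_0=10\nu+15$ and require $r_0\ge20\nu$.

### 6.3. Reading and writing at a distance

The operations defined next act simultaneously at all stations, in coordinates relative to the station. Operations at a common offset stay more than $10\nu$ apart, however large the offset is.

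Let $t_1,t_2,t_3$ be the registers of the station. For a local condition $f$ on $\bar x$, let $[f;\pi]$ apply an even permutation $\pi$ to these three bits when $f=1$. Let $\mathcal F$ be the Boolean algebra of those $f$ for which all $[f;\pi]$ lie in $\Gamma$.

If $f\le\varphi_v$, let $\langle v;f\rangle$ flip $v$ when $f=1$, and let $\langle v;t_kf\rangle$ flip it when $t_kf=1$. We use two rules.

*Conjugation.* Suppose that $T\in\Gamma$ preserves markers and register values, and that its effect on $\bar x$ depends only on $\bar x$. Then $f\in\mathcal F$ implies $f\circ T\in\mathcal F$.

*Refinement.* Suppose that $\langle v;t_kf\rangle\in\Gamma$ for all $k$, and let $g\in\mathcal F$. Suppose that flipping $v$ at any set of stations where $f=1$ leaves $f$ and $g$ unchanged at every station. Then $\langle v;fg\rangle$ and all $\langle v;t_kfg\rangle$ lie in $\Gamma$.

For the second rule, take $l\ne k$. Form the commutator of $\langle v;t_lf\rangle$ with the map that adds $g$, or $t_kg$, to $t_l$. Both additions are even permutations of the three registers.

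**Lemma 3** *Every local condition on $\bar x$ lies in $\mathcal F$, and $\langle v;t_k\varphi_v\rangle\in\Gamma$ for all $v$ and $k$.*

*Proof.* We show by induction on $\|v\|$ that the conditions on $\bar x_v$ lie in $\mathcal F$ and that $\langle v;t_k\varphi_v\rangle\in\Gamma$. For $\|v\|\le s$, the required maps and their inverses have radius at most $r_0$.

Let $\|v\|>s$. Choose $S$ as in Lemma 2 among the pixels of smaller norm. Fix a pattern $w$ on $D$, and take $a,J,w',P$ from that lemma. By induction and refinement,

$$\Phi=\prod_{c\in J}\langle c;\varphi_c\rangle\in\Gamma.$$

At each station, $\Phi$ permutes the patterns on $D$ and carries $w$ to $w'$. The flips it makes do not depend on pixel $v$.

Now consider all occurrences of $P$ in $\bar x$, whether or not they are aligned with a station. Their centers are at Euclidean distance more than $\nu+100$. Flipping $a$, or a free $v$, in any of them preserves the set of occurrences. Indeed, the old occurrences persist, and a new one would contain a flipped pixel and so be too close to an old one.

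*Reading.* Let $T$ flip $a$ in every occurrence of $P$ whose value at $v$ is $w_v$. This is an involution of radius at most $r_0$. The condition $f=1\{\bar x_a=1\}$ lies in $\mathcal F$, and hence so does $f\oplus(f\circ T)$. The latter says that $\bar x$ agrees with $w'$ on $D\setminus\{a\}$. Thus the indicator of $w'$ lies in $\mathcal F$. Conjugating by $\Phi$ gives the indicator of $w$. As $w$ is arbitrary, all conditions on $\bar x|_D$ lie in $\mathcal F$.

*Writing.* Suppose that $v$ is free in $w$. By refinement, $g=\langle a;t_k1_P\rangle\in\Gamma$. Let $T'$ add pixel $a$ to pixel $v$ in every occurrence of $P$. This is again an involution of radius at most $r_0$, and

$$(gT')^2=\langle v;t_k1_P\rangle,$$

because the two applications of $T'$ cancel wherever $g$ does not act. Refine by the value of $\bar x_a$ and conjugate by $\Phi$. The result flips $v$ exactly when $t_k=1$ and $\bar x$ agrees with $w$ on $D\setminus\{v\}$. The product over all patterns on $D\setminus\{v\}$ for which $v$ is free is $\langle v;t_k\varphi_v\rangle$. ∎

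### 6.4. Proof of Lemma 1 for binary images

We first show that *any pixel $v$ can be flipped by a sequence of flips within distance 17 of $v$, each of which is 1-free or 2-free.*

Suppose that $v$ itself is neither. By $(*)$, a register of one type is free for the other type. So $v$ is prescribed by a marker of each type, present in $x$ or in $x^v$. For every such 2-marker, choose a pixel $c$ at distance 2 from its center. The centers of all these markers are at least 18 apart. Hence $c\ne v$, and $c$ lies in no other of their squares.

Flip the chosen pixels, then flip $v$, and then restore the chosen pixels. Each of the 2-markers has at most two mismatches throughout. By $(*)$, the flips of the chosen pixels are 1-free and create no other marker. When $v$ is flipped, all these 2-markers are broken, so that flip is 2-free.

It therefore suffices to realize, wherever $U$ holds, each transposition $u\leftrightarrow u^v$ of patterns on $B^+$ in which $v$ is within distance 17 of $B$ and is 1-free or 2-free. These maps do not change where $U$ holds, so they compose as permutations do. By symmetry, assume that $v$ is 1-free.

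Let $E$ say that $x$ agrees with $u$ at the pixels of $B^+\setminus\{v\}$ that are not registers of 1-markers. Let $E'$ say that it agrees with $u$ at the pixels of $B^+$ that are such registers. Let $t$ be the first register of the 1-station $s_1$.

Work from the station $s_1$. Start with $\langle v;t_k\varphi_v\rangle$ and refine three times.

1. Refine by $U_1$, which is unchanged by 1-free flips.
2. Refine by $U_1CE$. The flips now occur more than $10\rho$ apart, so this condition is unchanged.
3. Refine by $U_2$, which is now unchanged by hypothesis 3.

All three conditions lie in $\mathcal F$, because registers affect no marker. We obtain $g_1\in\Gamma$, which flips $v$ when $t\varphi_vUE=1$.

Next work from $s_2$, using Lemma 3 for type 2, with the pixel $t$ as target. First refine by the presence of a 1-marker at $s_1$. This condition does not depend on $t$. Under it, $t$ is 2-free and its flip changes no marker. We may therefore refine by $U$. Since $t\notin B^+$, we may then refine by $UE'$. We obtain $g_2\in\Gamma$, which flips $t$ when $UE'=1$.

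Neither map changes $\varphi_vUE$ or $UE'$. Hence $(g_1g_2)^2$ flips $v$ exactly when $\varphi_vUEE'=1$. This is the required transposition. ∎

## 7. IMPLEMENTATION OF A PRESCRIBED DENOISER

Call a stationary image *rich* if stations of both types have positive probability. The image $Z$ is rich, since every finite pattern has positive probability in it.

An image that is not rich has entropy at most some $H_*<b$. For $b\ge5$ we can take $H_*=b-1$, since a plane without the word 01 has zero entropy. For $b=1$, one of two fixed patterns is omitted, so $H_*$ is an absolute constant. Enlarging $r_0$ if necessary, Theorem 3(b) gives

$$\psi_r(b)>H_*\quad\text{for all admissible }(b,r).\tag{3}$$

### 7.1. Applying a block code

**Lemma 4** *Let $V=G_0Z$ be rich, where $G_0$ is a filter of any radius. Let $\pi$ permute the $L\times L$ patterns and fix the constant ones. Let $\eta>0$. Suppose that blocks are declared* good *by a translation-invariant rule depending on $Z$, each with probability at least $1-\eta$.*

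*Then there are $G\in\Gamma$ and a family of disjoint $L\times L$ blocks, chosen as a stationary function of $V$, with the following property. With probability at least $1-10\eta$, the origin lies in the middle block of a $3\times3$ array of adjacent good blocks of the family, on each of which $GV$ is $\pi$ applied to $V$.*

*Proof.* Let $R$ be the radius of $G_0$, and put $q=10(R+L+\nu_0+50)$. A *placement* is a set of sites $p+(iq,0)$, $0\le i<j$. It is a *$\tau$-chain* if all its sites are $\tau$-stations. The length $j$ is chosen below.

*Chains are aperiodic.* Since $V$ is rich, some finitely supported input produces a $\tau$-chain under $G_0$. It produces only finitely many. Every finite pattern occurs in $Z$. So, for each $y\ne0$, there is with positive probability a $\tau$-chain whose translate by $y$ is not one. By ergodicity, the set of $\tau$-chains of $V$ is almost surely nonempty and has no nonzero period.

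*Chains can be protected.* For a block $B$, let the *guard* $C$ say the following: for each type $\tau$ and each placement with a site near $B^+$, some other site of the placement is not a $\tau$-station. At most one site of a placement is near $B^+$. Rewriting well-separated guarded squares $B^+$ therefore changes no chain.

We shall apply $\pi$ to disjoint blocks in turn. Suppose that $Z$ vanishes within distance $R+L+\nu_0$ of a site. That site is then never a station during this process, because $\pi$ fixes constant blocks. Given $X$, these events are independent along a placement, and each has probability at least some $c>0$ independent of $j$. Hence the guard ever fails for a block meeting $[-2L,2L]^2$ with probability $O(j(1-c)^{j-1})$. Fix $j$ so that this is below $\eta/3$.

*The grid.* Apply Rokhlin's lemma to the 1-chains to obtain disjoint square tiles whose side is a large multiple of $L$. Approximate the selection by a local rule and delete overlapping tiles. Divide each tile into blocks. We can arrange that, with probability at least $1-\eta/3$, the origin lies in a block surrounded by eight others.

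The $L^2$ translates of the set of block corners by vectors in $[0,L)^2$ are disjoint. For one of these translates, therefore, a given pixel is the corner of a bad block with probability at most $\eta/L^2$. Shift the tiles accordingly. A bad block then occurs among the nine around the origin with probability at most $9\eta$.

*The cascade.* Take $\rho$ much larger than $jq$ and the tile side, and then take $\rho'$ much larger than $\rho$. Let $U_\tau$ range over the complete descriptions of the $\tau$-chains starting in $[-\rho',\rho']^2$. Keep the pairs $(U_1,U_2)$ for which:

- $U_1$ makes the origin a tile corner;
- each $U_\tau$ shows a chain starting at some $s_\tau\in[-\rho,\rho]^2$;
- each $U_\tau$ is incompatible with its own nonzero translates of norm at most $10\rho$.

By aperiodicity, $\rho$ and $\rho'$ can be chosen so that the tiles lost in this way cover the origin with probability below $\eta/3$.

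For each kept pair and each block of the tile, apply Lemma 1 with the guard of that block. (If $s_\tau$ is near $B^+$, the guard fails and there is nothing to do.) The chains never change, so each block is permuted at most once. The composition of these maps is $G$. ∎

We also need a counting bound. Let $L\ge2$. Suppose that, with probability at least $1-\epsilon$, the origin lies in a block of a stationary disjoint family on which $V'$ shows a pattern from a set $\mathcal C$. Describing the corners of these blocks, their contents and the remaining pixels gives

$$H(V')\le L^{-2}\log_2|\mathcal C|+b\epsilon+h_2(L^{-2}).\tag{4}$$

Good blocks will be defined as follows. Given a factor $Y$ of $V$, choose a filter output $Y^\circ$ of $V$ within $\eta$ of $Y$ in both distance and entropy. For an $L\times L$ pattern $u$, let $g(u)$ be the part of $Y^\circ$ computed from $u$ away from the border, padded with zeros. A block with content $u$ is good if:

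- $u$ is nonconstant and typical;
- the computed part of $g(u)$ is typical;
- $g(u)$ differs from $Y$ in at most $2\eta L^2$ pixels.

For large $L$ this has probability at least $1-\eta$. Good blocks show at most $2^{L^2(H(V)+\eta)}$ patterns $u$, with at most $2^{L^2(H(Y)+2\eta)}$ values of $g(u)$.

For a fixed $0<\theta<1$, let $g_\theta(u)$ consist of the first $\lfloor(1-\theta)L\rfloor$ columns of $g(u)$. We may require its computed part to be typical too. Write $g_\theta(u)$ on the good blocks of the family in Lemma 4, and zeros elsewhere. By (4), for every $\epsilon>0$ we obtain in this way a factor $Y'$ with

$$d(Y,Y')\le\theta+\epsilon,\qquad H(Y')\le(1-\theta)H(Y)+\epsilon.\tag{5}$$

### 7.2. The reversible step

**Lemma 5** *Let $V=G_0Z$ be as in Lemma 4, with $H(V)<b$. For every factor $Y$ of $V$,*

$$\inf_{G\in\Gamma}d(GV,Y)\le\frac{H(V)-H(Y)}{b-H(Y)}.$$

*Proof.* Let $\theta<1$ exceed the right side. Comparing probabilities of typical patterns shows that at most

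$$2^{L^2(H(V)-(1-\theta)H(Y)+O(\eta))}$$

patterns of good blocks share a value of $g_\theta$. For small $\eta$ and large $L$, this is less than $2^{\theta bL^2}-2^b$.

We can therefore map these patterns injectively to nonconstant patterns, writing $g_\theta(u)$ in the first columns and an index in the others. Extend this injection to a permutation that fixes constant patterns. Lemma 4 gives $d(GV,Y)\le\theta+O(\eta)$. ∎

### 7.3. The irreversible step

A non-surjective filter merges certain patterns. We rearrange the image beforehand so that it merges only patterns with the same desired output.

**Lemma 6** *Let $F$ be a filter of radius $r$ and $W$ a stationary ergodic image. Suppose that $FW$ is rich and that $\gamma=H(W)-H(FW)>0$. Let $V=G_0Z$ be as in Lemma 4, and let $Y$ be a factor of $V$, with*

$$H(V)<H(W),\qquad H(Y)<H(FW).$$

*For every $\epsilon>0$ there is $G\in\Gamma$ such that $V'=FGV$ is rich, has a factor $Y'$ with $d(Y,Y')\le\epsilon$, and satisfies*

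$$H(V')\le\max\{H(Y),\,H(V)-\gamma\}+\epsilon.$$

*Proof.* Put $\beta=H(FW)$. Choose $\eta$ small, then $\ell>2r$ large, and then a large multiple $L\ge100\ell$ of $\ell$.

An $\ell\times\ell$ input determines an *inner output* of side $\ell-2r$. There are at least $2^{\ell^2(\beta-\eta)}$ inner outputs that contain stations of both types and have at least $2^{\ell^2(\gamma-\eta)}$ preimages each. To see this, apply the Shannon–McMillan theorem to $W$ and $FW$ with tolerance $\eta/3$. Keep the typical outputs that contain both types of station and receive at least half of their probability from typical inputs. They have total probability close to one, and both counts follow.

*Encoding.* Divide an $L\times L$ block into $\ell\times\ell$ subblocks. Reserve a $21\times21$ array of them, at a fixed place, as a *beacon*. The beacon is zero except in its central subblock, which holds a fixed preimage of a kept output.

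A *message* assigns a kept output to each remaining subblock. There are at least $2^{L^2(\beta-2\eta)}$ messages, each produced by at least $2^{L^2(\gamma-2\eta)}$ inputs.

Group the patterns $u$ of good blocks by the value of $g(u)$. Give each group its own messages, enough for its members to receive distinct inputs. The total number of messages needed is at most

$$2^{L^2(H(Y)+2\eta)}+2^{L^2(H(V)-\gamma+3\eta)}.\tag{6}$$

They are available, since $H(Y)<\beta$ and $H(V)-\gamma<\beta$. Extend this injection to a permutation fixing constant patterns, and take $G$ from Lemma 4.

The image $V'$ is rich. On a coded block it is determined by the message, except on a fraction at most $4r/\ell+441\ell^2/L^2$ of the pixels. Thus (4) and (6) give the entropy bound.

*Decoding.* The message determines $g(u)$, so it remains to locate the blocks from $V'$. The output on the interior of a beacon is a fixed pattern $\mu$ of side $21\ell-2r$. It is constant except on a nonempty set of pixels inside a central square of side less than $2\ell$.

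Consider any occurrence of $\mu$ within a $3\times3$ array of coded blocks. It contains at least $19^2$ whole subblocks, and at least $19^2-9=352$ of these have constant output. Kept outputs are nonconstant and beacons are far apart, so these subblocks belong to a single beacon. The occurrence thus overlaps that beacon in at least 17 subblocks in each direction. It therefore contains all the exceptional pixels of the beacon. As $\mu$ has exactly that many exceptional pixels, the occurrence is correctly aligned.

A filter can now look for a unique occurrence of $\mu$ whose block would contain the current pixel, read the message, and output the corresponding pixel of $g(u)$. If this fails, it outputs zero. Its output $Y'$ satisfies $d(Y,Y')\le12\eta$. ∎

### 7.4. Proofs of Theorems 1 and 2

*Sufficiency of (2).* If $H(Y)=H(Z)$, apply Lemma 5 with $V=Z$.

Suppose that $H(Y)\le\psi_r(H(Z))$. The reachable factors form a $d$-closed set, so by (5) we may assume that the inequality is strict. By (3), there are a non-surjective $F$ of radius $r$ and an ergodic $W^\circ$ with

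$$H(W^\circ)\ge H(Z),\qquad H(FW^\circ)>\max\{H(Y),H_*\}.$$

Obtain $W$ by replacing each pixel of $W^\circ$, independently with a small probability $\theta$, by a uniform symbol. Then $W$ is ergodic. Conditioning on the replaced set and using Shearer's inequality gives

$$H(W)\ge(1-\theta)H(W^\circ)+\theta b>H(Z).$$

By (1), we still have $H(FW)>\max\{H(Y),H_*\}$ for small $\theta$. In particular, $FW$ is rich.

Moreover, $\gamma=H(W)-H(FW)$ is positive. By the Garden of Eden theorem, two patterns on some square $Q$ can be interchanged in any image without changing the output of $F$. Given $W$ outside $Q$, each has probability at least $(\theta2^{-b})^{|Q|}$. So $W_Q$ has positive entropy given $FW$ and $W$ outside $Q$. Summing over disjoint translates of $Q$ gives $\gamma>0$.

Start from $(V_0,Y_0)=(Z,Y)$ and apply Lemma 6 a total of $k=\lceil b/\gamma\rceil$ times, with the same small $\epsilon$. Here the subscripts count steps. The hypotheses persist, because $H(V_i)\le H(Z)<H(W)$ and $d(Y_i,Y)\le k\epsilon$. By (1) and induction,

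$$H(V_i)\le\max\{H(Y),\,b-i\gamma\}+o(1)\qquad(\epsilon\to0).$$

Hence $H(V_k)-H(Y_k)\to0$, while $b-H(Y_k)\ge b-H(Z)>0$. Lemma 5 supplies a last cascade, whose output tends to $Y$ as $\epsilon\to0$. This proves Theorem 1. ∎

*Proof of Theorem 2(a) and (b).* If $H(Z)=b$, then $Z$ is i.i.d., and so is $X$ because $\Pi$ is invertible. A symbol-by-symbol rule is then optimal, and its output satisfies (2) by Section 5. Both claims follow.

Let $H(Z)<b$. The expected loss is continuous in $d$, so (a) follows from Theorem 1. Applying (5) with $1-\psi_r(b)/b<\theta<1$ turns any factor into one satisfying (2). This gives the bound in (b).

Finally, if $H(Z)<\psi_r(0)$, some pair $F,W$ in the definition of $\psi_r(0)$ has $H(W)\ge H(FW)>H(Z)$. Then $\psi_r(H(Z))>H(Z)$, and every factor satisfies (2). ∎

## 8. THE SIZE OF THE OBSTRUCTION

*Proof of Theorem 3(c).* We adapt the construction used in [9, 10] to prove that surjectivity is undecidable in two dimensions. Our filter will lose one bit for each copy of a very long computation.

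For each $r$, take a Turing machine with $O(r)$ states and a fixed tape alphabet that starts on a blank one-sided tape, runs for at least $1/\varepsilon(r)$ steps, and halts on the first cell. Draw its successive configurations upward in columns $1,\dots,w$, with $w$ larger than the space used. Repeat the last row if necessary to make the number of rows even. Add a column 0.

Direct a cycle through all cells of this picture. It runs right along odd rows and left along even rows, moving up between them. From the top row it enters column 0, descends, and re-enters the bottom row. Label each cell with:

- its tape symbol and, if the head is there, the machine state;
- its arrow;
- the parity of its row, and whether the row is the top or the bottom one;
- whether its column is 0, 1, $w$ or another.

A label takes $O(\log r)$ bits.

Use the 1-markers of Section 6.2 in the first bit plane. The label of a marker is read from $\bar x$ on a segment of $O(\log r)$ pixels to its right. Its neighbors are sought on a square lattice of spacing $O(\log r)$, large enough to leave room for the labels. A marker is *valid* if it has the label of some cell of the picture, and each of that cell's up to eight neighbors is matched by a marker with the right label.

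Let $F$ add to the first register of each valid marker the first register of the marker to which its arrow points. This filter preserves $\bar x$. Its radius is $O(\log r)$, which is at most $r$ for large $r$. In an encoded copy of the picture on a zero background, complementing all first registers leaves the output unchanged. So $F$ is non-surjective.

*Every cycle of valid markers has length at least $1/\varepsilon(r)$.* A cycle must contain a downward arrow, since opposite horizontal arrows never point at each other. Following it leads to the bottom of column 0, and then along a finite row that spells the initial configuration. The validity of each row traversed forces the row above to have the same width and to spell the next configuration. The cycle can return to column 0 only through a label that carries the halting state. It therefore traverses the whole computation.

Now let $W$ be i.i.d. uniform. The output $FW$ reveals all markers, labels and unaltered bits. By following arrows, one recovers $W$ on an $N\times N$ square from $FW$ on a slightly larger square, $O_r(N)$ bits near the boundary, and one bit for each cycle inside the square. Distinct cycles are disjoint, so there are at most $\varepsilon(r)N^2$ of them. Hence $\psi_r(b)\ge H(FW)\ge b-\varepsilon(r)$. ∎

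## 9. CONCLUSION

In [1], the compressibility of the denoised image served as a heuristic for choosing the context size. For admissible alphabets and windows, and noisy images of less than full entropy, the same quantity decides exactly whether repeated passes can replace a growing context. Reversible passes can carry out any entropy-preserving recoding to arbitrary accuracy. What limits a cascade is the entropy that can survive its first non-surjective pass.

Several questions remain. We have not treated other alphabet sizes or channels with zero entries. We do not know whether Theorem 1 holds for binary 3×3 windows. Nor do we know how many passes are needed when the optimal denoiser has a short description.
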